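# Where Batch Mode Sparse Active Learning Places Its Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch mode sparse active learning with the ℓ¹ objective (BMSAL-L1) labels the samples that represent the data at the least ℓ¹ cost. Its success on non-linear data has been attributed to sampling more densely where the data bend more. We ask where its labels actually go. For data on a compact C² manifold of any dimension and codimension, we find the exact asymptotic cost of an optimal batch and the limiting distribution of its labels. The law is not local: curvature counts only in combination with the empty space next to the data. On a spherical curve with data density $p$ and curvature $\kappa$, the label density is proportional to $(p(1+\kappa\tan R))^{1/3}$, where $R$ is the radius of the largest empty cap on the outside of the bend. In dimension $m$, a convex program gives the density up to a factor $1+O(\log m/m)$. Consequently, every continuous sampling rule based on density and curvature can lose an unbounded factor. Moving the origin far away drives the labels to the boundary of the convex hull, which for the Two Spirals is their flattest part.**

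***Keywords*—batch mode sparse active learning; sparse representation; optimal quantization; medial axis**

## I. Introduction

A sparse classifier writes a sample as a combination of labeled samples with least ℓ¹ norm and reads the class from the coefficients [13]. When labels are expensive, the labeled set should make these representations cheap. Shi and Zhao [12] proposed minimizing their total ℓ¹ norm and called the method BMSAL-L1. You et al. [14] later analyzed a worst-case variant on unions of subspaces.

For non-linear data, [12] argues that ℓ¹ minimization acts as a piecewise linear approximation. It reports that BMSAL-L1 picks more samples in the less smooth regions, whereas the nearest neighbor method BMSAL-NN favors the outer ring of the Two Spirals. To our knowledge, the distribution of the BMSAL-L1 batch has not been determined.

For BMSAL-NN the answer is classical. On an $m$-dimensional manifold with data density $p$, optimal points have limiting density proportional to $p^{m/(m+2)}$, regardless of curvature [15, 6]. The closest results for interpolation concern polytopes inscribed in smooth convex hypersurfaces [10, 5, 4, 2] and the dual quantization of Pagès and Wilbertz [11]. Their limits are integrals of local quantities, and the limit in [11] vanishes for data on a lower-dimensional manifold.

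In this paper we obtain the limit law for BMSAL-L1 in every codimension. The passage from small cubes to the whole manifold follows the established scheme of [5, 3, 11]. The new part is the local problem, which turns out to depend on the entire data set.

### A. Challenges and Contributions

There are three difficulties:

- **Remote samples.** With labels at spacing $h$, a representation can put weight of order $h^2$ on distant samples. This is the same order as the cost being minimized. We show that their effect is captured exactly by a convex family of quadratic forms, one for each empty cap touching the data.
- **Explicitness.** The local problem involves all these forms at once. We solve it for curves. In general, we show that its value is determined by the largest determinant in the family, up to a factor that tends to one as $m$ grows.
- **Selection.** We give a rule that attains the optimal constant on curves. We also prove that greedy selection attains the optimal order on closed manifolds, without using submodularity.

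Section II sets up the model. Section III proves the limit law and analyzes the algorithms. Section IV applies the law to concentric circles and the Two Spirals, and Section V concludes.

## II. Sparse Representation on a Manifold

### A. The Data Model

We model a large pool by a compact $m$-dimensional C² submanifold $M$ of the unit sphere of $\mathbb R^d$, with a continuous positive probability density $p$. The manifold may be disconnected and may have a boundary. It spans $\mathbb R^d$, and, as in [12], $\langle x,x'\rangle\ge0$ for all $x,x'\in M$.

For a finite batch $\mathcal D\subset M$, put

$$\|x\|_{\mathcal D}=\min\{\|\alpha\|_1:\mathcal D\alpha=x\},\qquad e(x,\mathcal D)=\|x\|_{\mathcal D}-1,$$

$$E(\mathcal D)=\int_M e(x,\mathcal D)\,p(x)\,dx,\qquad E_k=\inf_{|\mathcal D|\le k}E(\mathcal D).$$

An infeasible representation has infinite cost. BMSAL-L1 minimizes $E$, since subtracting 1 does not change the minimizers.

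The function $\|\cdot\|_{\mathcal D}$ is the gauge of $\operatorname{conv}(\pm\mathcal D)$, and we define $\|\cdot\|_M$ likewise. Unless stated otherwise, the positive constants $C,c$ depend only on $M$ and $p$. Table I collects the notation.

| Symbol | Meaning |
|---|---|
| $M,\ m,\ p$ | Data manifold, its dimension, data density |
| $e,\ E,\ E_k$ | Excess ℓ¹ cost, its mean, the optimal mean |
| $Z_x,\ \mathcal Q_x$ | Supporting functionals at $x$, their quadratic forms |
| $J(x)$ | Largest determinant in $\mathcal Q_x$ |
| $q(x)$ | Value of the flat problem for $\mathcal Q_x$ |
| $\rho$ | Limiting density of the labels |

*Table I. Notation*

The excess cost measures exactly how local a representation is.

**Lemma 1.** *Write an optimal representation of $x\in M$ as $x=\sum_i\alpha_iy_i$, with $\alpha_i>0$ and $y_i\in\pm\mathcal D$. Then*

$$2e(x,\mathcal D)=\sum_i\alpha_i|y_i-x|^2\ \ge\ \operatorname{dist}(x,\mathcal D)^2. \tag{1}$$

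*For every large $n$, some batch of at most $n$ points satisfies $e\le Cn^{-2/m}$ on all of $M$.*

*Proof:* Expanding the squares gives $2\sum_i\alpha_i-2\langle x,x\rangle=2e$. The inequality follows from $\sum_i\alpha_i\ge1$ and from $|x+b|\ge|x-b|$ for $b\in M$.

For the last claim, cover $M$ by finitely many C² images of a cube. Take the images of grids of mesh $h$, together with a fixed basis of $\mathbb R^d$ contained in $M$. Interpolation in a grid cell approximates $x$ by a convex combination with error $O(h^2)$. The basis represents this error at cost $O(h^2)$. ■

### B. The Family of Empty Caps

For an interior point $x$ of $M$, let

$$Z_x=\{z:\ \langle z,x\rangle=1,\ |\langle z,y\rangle|\le1\text{ for all }y\in M\}.$$

These sets are compact, convex and uniformly bounded, and $x\in Z_x$. Each $z\in Z_x$ has the form $x+v$, with $v$ orthogonal to $x$ and to $T_xM$. The open spherical cap $\{y:\langle z,y\rangle>1\}$ has angular radius $\arctan|v|$, touches $M$ at $x$, and avoids $M\cup-M$. Thus $Z_x$ lists the empty caps at $x$.

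Let $\mathrm{II}_x$ be the second fundamental form of $M$ in $\mathbb R^d$. The Hessian of $1-\langle z,\cdot\rangle$ on $M$ at its minimum $x$ is the positive semidefinite form

$$Q_z(u)=-\langle z,\mathrm{II}_x(u,u)\rangle=|u|^2-\langle v,\mathrm{II}_x(u,u)\rangle .$$

Define

$$\mathcal Q_x=\{Q_z:z\in Z_x\},\qquad J(x)=\max_{z\in Z_x}\det Q_z\ \ge1.$$

Since $\log\det$ is concave, computing $J(x)$ is a convex program.

**Curves:** Let $M$ be a curve on the 2-sphere with geodesic curvature $\kappa\ge0$. Let $R$ be the radius of the largest empty cap at $x$ on the side from which the curve bends away. Then

$$J=1+\kappa\tan R. \tag{2}$$

**Minimal submanifolds:** For normal $v$ and $y\in M$ we have $|\langle v,y-x\rangle|\le C|v||y-x|^2$, so every sufficiently short normal $v$ is admissible. By concavity, $J(x)=1$ exactly when the derivative of $\log\det Q_{x+v}$ vanishes at $v=0$. This says that the mean curvature of $M$ in the sphere vanishes at $x$.

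## III. The Limit Law

### A. The Flat Problem

Let $\mathcal Q$ be a compact convex family of positive semidefinite forms on $\mathbb R^m$ that contains a definite form. For a finite set $\Lambda$, define

$$\varphi_{\mathcal Q}(u,\Lambda)=\min_\lambda\ \max_{Q\in\mathcal Q}\ \frac12\sum_{b\in\Lambda}\lambda_bQ(b-u),$$

where $\lambda$ ranges over probability vectors on $\Lambda$ with mean $u$. The value is infinite if there is no such vector. Set

$$\Theta(\mathcal Q)=\inf_{P,\Lambda}\left(\frac{|\Lambda|}{\operatorname{vol}P}\right)^{2/m}\frac1{\operatorname{vol}P}\int_P\varphi_{\mathcal Q}(u,\Lambda)\,du, \tag{3}$$

with the infimum over all parallelepipeds $P$ and finite $\Lambda\subset P$.

Let $\theta_m=\Theta(\{|\cdot|^2\})$. This number plays the role of the Delone triangulation constant of [5], whose growth was determined in [9]. The next lemma shows that in high dimension, serving a whole family costs almost no more than serving one form.

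**Lemma 2.** *With $J=\max_{Q\in\mathcal Q}\det Q$,*

$$\theta_mJ^{1/m}\le\Theta(\mathcal Q)\le c_m\theta_mJ^{1/m},$$

*where $0<\theta_m<\infty$, $c_m\le m$, and $c_m=1+O(\log m/m)$ with an absolute implied constant. The left inequality is an equality if one form in $\mathcal Q$ dominates all the others. In particular, $\Theta(\mathcal Q)=J/12$ when $m=1$.*

*Proof:* Composing all forms with an invertible linear map $A$ multiplies both $\Theta$ and $J^{1/m}$ by $|\det A|^{2/m}$. We may therefore assume that $|\cdot|^2$ maximizes the determinant in $\mathcal Q$. The left inequality and its equality case are then immediate.

Differentiating the determinant along segments in $\mathcal Q$ gives $\operatorname{tr}Q\le m$ for all $Q\in\mathcal Q$. Hence $Q\le m|\cdot|^2$ and $c_m\le m$. For $m=1$, a gap of length $h$ contributes $\int_0^h\frac12t(h-t)\,dt=h^3/12$. Equal gaps are best, so $\theta_1=1/12$.

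Let $\omega_m$ be the volume of the unit ball. We have $\varphi\ge\frac12\operatorname{dist}(u,\Lambda)^2$, and the points within distance $t$ of $\Lambda$ occupy volume at most $|\Lambda|\omega_mt^m$. Integrating over $t$ gives

$$\theta_m\ge\frac{m}{2(m+2)}\,\omega_m^{-2/m}. \tag{4}$$

The vertices of a cube show that $\theta_m$ is finite.

Now let $m\ge2$ and $P=[0,L]^m$, with $L$ an integer. The ε-net theorem [7, 1] states that, for a family of VC dimension $v$, some $O(v\varepsilon^{-1}\log\varepsilon^{-1})$ points meet every member of probability at least $\varepsilon$. Ellipsoids have VC dimension $O(m^2)$. Taking $\varepsilon=\omega_m/(2L^m)$, choose $\Lambda_1\subset P$ meeting every ellipsoid in $P$ of volume at least $\omega_m/2$.

Divide $P$ into cells of side $1/m$. Let $\Lambda_2$ consist of the vertices of the cells within distance $2\sqrt m$ of $\partial P$, so that $|\Lambda_2|\le m^{O(m)}L^{m-1}$. For a suitable $L=m^{O(m)}$, the set $\Lambda=\Lambda_1\cup\Lambda_2$ satisfies

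$$|\Lambda|/L^m=O(m^4\log m)/\omega_m. \tag{5}$$

We claim that $\varphi_{\mathcal Q}\le\frac12$ on $P$. In a boundary cell this follows from $Q\le m|\cdot|^2$. For any other $u$, fix $Q\in\mathcal Q$ and put $Q'=Q+|\cdot|^2/m$. Then $\det Q'\le(1+1/m)^m<4$.

Suppose that $\min_\lambda\sum_b\lambda_bQ'(b-u)>1$. Linear programming duality gives an affine function $\ell$ with $\ell(u)>1$ and $\ell(b)\le Q'(b-u)$ on $\Lambda$. The set $\{y:Q'(y-u)<\ell(y)\}$ is an open $Q'$-ball of radius greater than 1 that contains $u$ and avoids $\Lambda$. It contains a closed unit $Q'$-ball whose center is within $Q'$-distance 1 of $u$. This smaller ball lies within Euclidean distance $2\sqrt m$ of $u$, hence in $P$, and has volume at least $\omega_m/2$. That contradicts the choice of $\Lambda_1$.

Thus $\min_\lambda\sum_b\lambda_bQ(b-u)\le1$ for every $Q\in\mathcal Q$, and the minimax theorem proves the claim. By (4) and (5), $c_m\le(1+2/m)\,O(m^4\log m)^{2/m}$. ■

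Put $q(x)=\Theta(\mathcal Q_x)$. This function is bounded above and away from zero. It is also measurable. Indeed, $x\mapsto Z_x$ has closed graph, so in a continuous local frame the maximum over $\mathcal Q_x$ is upper semicontinuous. Infima and bounded integrals preserve this property.

### B. Reduction to the Flat Problem

Fix an interior point $x_0$ and a small $\tau>0$. Let $\pi$ be the orthogonal projection onto $T_{x_0}M$, and let $B_a$ be the ball of radius $a$ about $0$ in that space. Choose $a\le1$ so small that $\pi$ has a local inverse $\psi:B_a\to M$ with these properties:

- $\psi(0)=x_0$, and $\psi$ is 2-Lipschitz.
- $\|D^2\psi-\mathrm{II}_{x_0}\|\le\tau$ on $B_a$.
- Every point of $M\cup-M$ within distance $a$ of $x_0$ lies in $\psi(B_a)$.

The Jacobian of $\psi$ is at least 1 and equals 1 at the origin. Write $\varphi=\varphi_{\mathcal Q_{x_0}}$. The constants $C$ below do not depend on $\tau$ or $x_0$.

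**Lemma 3.** *There is $\delta\in(0,a)$ with the following property. If $|u|\le\delta$, $\Lambda\subset B_a$, and $\mathcal D\supset\psi(\Lambda)$ is $\delta$-dense in $M$, then*

$$e(\psi(u),\mathcal D)\le(1+C\tau)\,\varphi(u,\Lambda).$$

*Proof:* Let $x=\psi(u)$, let $\lambda$ attain $\varphi(u,\Lambda)$, and put $\sigma^2=\sum_b\lambda_b|b-u|^2$. Since $|\cdot|^2\in\mathcal Q_{x_0}$, we have $\sigma^2\le2\varphi$. If $\sigma=0$ then $x\in\mathcal D$, so assume $\sigma>0$. The vector

$$w=-\frac1{2\sigma^2}\sum_b\lambda_b\,\mathrm{II}_{x_0}(b-u,b-u)$$

satisfies $|w|\le C$ and $\varphi=\sigma^2\max_{z\in Z_{x_0}}\langle z,w\rangle$. By Taylor's formula, $x=\sum_b\lambda_b\psi(b)+\sigma^2w'$ with $|w'-w|\le\tau$.

For any $L\ge1$, add $L\sigma^2x$ to both sides and take norms. This gives $(1+L\sigma^2)(1+e)\le1+\sigma^2\|w'+Lx\|_{\mathcal D}$, and hence

$$e\le\sigma^2\big(\|w'+Lx\|_{\mathcal D}-L\big). \tag{6}$$

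The set $Z_{x_0}$ is the subdifferential of $\|\cdot\|_M$ at $x_0$. Therefore $\|w+Lx_0\|_M-L$ decreases to $\max_{z\in Z_{x_0}}\langle z,w\rangle$ as $L\to\infty$. By Dini's theorem, we can fix $L$ so that the error is at most $\tau$ for all $|w|\le C$.

Take $\delta\le\tau/L$ small. Comparing support functions gives $\|\cdot\|_{\mathcal D}\le(1+C\delta)\|\cdot\|_M$, and also $L|x-x_0|\le2\tau$. So (6) yields $e\le\varphi+C\tau\sigma^2$. ■

The next lemma shows that no other use of remote samples does better.

**Lemma 4.** *Let $K\subset B_{\tau a}$ be a closed cube, let $0<s\le a/2$, and let $K_s$ be the set of points of $K$ at distance at least $s$ from $\partial K$. There is a finite $G\subset K$ such that, for every batch $\mathcal D$ and every $u\in K_s$,*

$$\varphi\big(u,\ G\cup\pi(\mathcal D\cap\psi(K))\big)\le(1+C\tau)\,e(\psi(u),\mathcal D).$$

*Proof:* Let $G$ be a grid on $K$ of mesh $r\le\tau s$. Write $x=\psi(u)$ and $e=e(x,\mathcal D)$. The grid alone gives $\varphi\le Cr^2$. Taking $r$ small settles the case $e\ge\tau s^2$, so assume $e<\tau s^2$.

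Take $\alpha_i,y_i$ as in Lemma 1 and put $b_i=\pi y_i$. Then $|b_i-u|\le|y_i-x|$ and $\sum_i\alpha_i(b_i-u)=-eu$. If an index set $N$ contains every $i$ with $|y_i-x|<t$, where $t\le1$, then (1) gives

$$\sum_{i\in N}\alpha_i\ge1-\frac{2e}{t^2},\qquad\Big|\sum_{i\in N}\alpha_i(b_i-u)\Big|\le\frac{3e}{t}. \tag{7}$$

First take $N=\{i:y_i\in\psi(B_a)\}$, for which $t=a/2$ is allowed. Fix $z\in Z_{x_0}$ and set $g=1-\langle z,\psi(\cdot)\rangle$. Both $g$ and $\nabla g$ vanish at $0$, so $0\le g(u)\le C\tau^2a^2$ and $|\nabla g(u)|\le C\tau a$. Since $1-\langle z,y_i\rangle\ge0$ for every $i$,

$$\sum_{i\in N}\alpha_ig(b_i)\le\sum_i\alpha_i\big(1-\langle z,y_i\rangle\big)=e+g(u).$$

Expand $g$ about $u$. Its Hessian is within $C\tau$ of $Q_z$ throughout $B_a$, so (1) and (7) give

$$\frac12\sum_{i\in N}\alpha_iQ_z(b_i-u)\le e+\frac{8e}{a^2}\,g(u)+\frac{6e}{a}\,|\nabla g(u)|+C\tau e\le(1+C\tau)e. \tag{8}$$

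Now keep only the indices with $y_i\in\psi(K)$. Inequality (8) remains true, and (7) holds with $t=s$. The remaining mass is at least $1-2\tau$, and its first moment $v$ about $u$ has length at most $3e/s$.

If $v\ne0$, put additional mass $|v|/r$ on the vertices of a grid cell, with mean $u-rv/|v|$. This cancels the first moment. It adds at most $C|v|r\le C\tau e$ to (8), simultaneously for all $z$. Dividing by the total mass gives the required probability vector. ■

These two lemmas lead to the main result. Define

$$I=\int_M(pq)^{m/(m+2)}\,dx,\qquad\rho=\frac{(pq)^{m/(m+2)}}{I}.$$

**Theorem 1.** *The optimal cost satisfies*

$$\lim_{k\to\infty}k^{2/m}E_k=I^{(m+2)/m}.$$

*Let $|\mathcal D_k|\le k$ and $\nu_k=\frac1k\sum_{b\in\mathcal D_k}\delta_b$. If $E(\mathcal D_k)/E_k\to1$, then $\nu_k$ converges weakly to $\rho\,dx$. For arbitrary batches, if $\nu_k$ converges weakly to a measure $\nu$ whose absolutely continuous part has density $\nu'$, then*

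$$\liminf_{k\to\infty}k^{2/m}E(\mathcal D_k)\ge\int_Mpq\,(\nu')^{-2/m}\,dx. \tag{9}$$

*Proof:* We begin with (9). Assume the lower limit is finite, and pass to a subsequence that attains it. The measures $k^{2/m}e(x,\mathcal D_k)\,dx$ have bounded mass, so we may assume they converge weakly to some $\mu$. The lower limit then equals $\int p\,d\mu$.

Take a cube $K$ centered at $0$ as in Lemma 4, and let $V=\operatorname{vol}(K\setminus K_s)$. Divide $K$ into cells of side comparable to $k^{-1/m}$. To the set in Lemma 4, add the vertices of the cells that meet $K\setminus K_s$. This adds at most $(CV+o(1))k$ points and makes $\varphi\le Ck^{-2/m}$ on $K\setminus K_s$.

Insert the resulting set in (3) and let $k\to\infty$. Since $G$ is fixed and $\psi(K)$ is closed,

$$q(x_0)(\operatorname{vol}K)^{1+2/m}\le\big(\nu(\psi K)+CV\big)^{2/m}\big((1+C\tau)\mu(\psi K)+CV\big).$$

Let $s\to0$, then shrink $K$ to its center, and finally let $\tau\to0$. The differentiation theorem for measures gives $q\le(\nu')^{2/m}\mu'$ almost everywhere, where $\mu'$ is the density of the absolutely continuous part of $\mu$. This proves (9).

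Hölder's inequality gives

$$I\le\Big(\int pq\,(\nu')^{-2/m}\Big)^{m/(m+2)}\Big(\int\nu'\Big)^{2/(m+2)}. \tag{10}$$

Every sequence $\nu_k$ has a weakly convergent subsequence, and $\int\nu'\le1$. Hence $\liminf k^{2/m}E_k\ge I^{(m+2)/m}$.

For the upper bound, fix $\tau$. Vitali's covering theorem provides finitely many disjoint sets $\psi_i(K_i)$, centered at Lebesgue points $x_i$ of $\rho$, that miss volume at most $\tau^{1+2/m}$. We take the cubes so small that Lemma 3 applies on $2K_i$, that $p$ times the Jacobian is at most $(1+\tau)p(x_i)$ on $K_i$, and that

$$\rho(x_i)\operatorname{vol}K_i\le(1+\tau)\int_{\psi_i(K_i)}\rho .$$

For each $i$, choose a pair $(P,\Lambda)$ attaining $q(x_i)$ in (3) within a factor $1+\tau$. Scale it to have $k\rho(x_i)$ points per unit volume, and tile the tangent space with its translates. Map the points of all tiles that meet $K_i$ to $M$ by $\psi_i$. Finally, add a batch of at most $\tau k$ points from Lemma 1. By (1), this batch supplies the density required in Lemma 3 once $k$ is large.

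For large $k$, the whole batch has at most $(1+C\tau)k$ points. The uncovered region costs at most $C\tau k^{-2/m}$. By Lemma 3 and the identity $pq\rho^{-2/m}=I^{(m+2)/m}\rho$, the set $\psi_i(K_i)$ costs at most

$$(1+C\tau)\,k^{-2/m}I^{(m+2)/m}\rho(x_i)\operatorname{vol}K_i.$$

Summing over $i$, rescaling $k$ and letting $\tau\to0$ proves the limit.

If the batches are asymptotically optimal, every weak limit $\nu$ must have $\int\nu'=1$ and give equality in (10). Thus $\nu$ has no singular part and $\nu'=\rho$. ■

By Lemma 2, the label density is

$$\rho\ \propto\ p^{m/(m+2)}J^{1/(m+2)} \tag{11}$$

exactly for curves, and up to a factor $c_m$ in general, whatever the ambient dimension.

The first factor in (11) is the BMSAL-NN density. The second is large only where the data bend and there is room outside the bend. When other samples lie just outside, a small weight on them corrects the error of a chord cheaply, so few extra labels are needed. On a minimal submanifold, however curved, the second factor is 1.

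### C. Algorithms

For curves, (11) gives a selection rule directly.

> **Algorithm 1** Quantile Selection on a Curve
>
> **Input:** $M,\ p,\ k$
> 1. Compute $J(x)$ by maximizing a linear function over $Z_x$.
> 2. Normalize $(pJ)^{1/3}$ to a probability density $\rho$.
> 3. Cut each component into the fewest arcs of equal $\rho$-mass at most $1/k$.
> 4. **return** the endpoints of the arcs.

**Theorem 2.** *For $m=1$, Algorithm 1 returns $k+O(1)$ points, and its cost is asymptotic to*

$$E_k\sim\frac1{12k^2}\Big(\int_M(pJ)^{1/3}\Big)^3.$$

*Proof:* The arcs have length $O(1/k)$, so interpolation along chords gives $e\le Ck^{-2}$. Let $f_k(x)$ be the average of $k^2ep$ over the arc containing $x$. These functions are uniformly bounded, and $\int f_k=k^2E$.

At a Lebesgue point $x$ of $\rho$, that arc has length $(1+o(1))/(k\rho(x))$. Lemma 3 then gives $\limsup f_k(x)\le p(x)J(x)/(12\rho(x)^2)$. The reverse Fatou lemma gives the upper bound, and Theorem 1 gives the lower bound. ■

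The greedy rule of [12] repeatedly adds the point that lowers $E$ the most. Our analysis parallels that of greedy nearest neighbor quantization [8].

**Theorem 3.** *Suppose $M$ has no boundary, and start from a batch $\mathcal D_0$ that spans $\mathbb R^d$. After $k$ greedy steps the cost is at most $Ck^{-2/m}$, which is within a constant factor of $E_k$. Here constants may also depend on $\mathcal D_0$.*

*Proof:* Let $\mathcal D\supset\mathcal D_0$ and $h=\max_{x\in M}\operatorname{dist}(x,\mathcal D)$. By duality, $\|x\|_{\mathcal D}=\langle z,x\rangle\ge1$ for some $z$ with $|\langle z,b\rangle|\le1$ on $\mathcal D$. In particular $|z|\le C$. With $\pi_x$ the projection onto $T_xM$, we have for all $x,y\in M$

$$|\langle z,y-x\rangle-\langle\pi_xz,y-x\rangle|\le C|y-x|^2 .$$

At a maximizer of $\langle z,\cdot\rangle$ on $M$, the tangential part of $z$ vanishes. Comparison with the nearest label shows that the maximum is at most $1+Ch^2$. Moving a distance $ch$ from $x$ in the direction $\pi_xz$ then shows that $|\pi_xz|\le Ch$. Comparing $x$ with its own nearest label gives

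$$e(x,\mathcal D)\le Ch\operatorname{dist}(x,\mathcal D). \tag{12}$$

Add a point at distance $h$ from $\mathcal D$. Within distance $ch$ of it, the excess was at least $h^2/8$ by (1), and becomes at most $h^2/16$ by (12). A greedy step therefore gains at least $ch^{m+2}$. Since $E\le Ch^2$, this gain is at least $cE^{1+m/2}$. Hence $E^{-m/2}$ grows by at least a fixed positive amount at every step. ■

## IV. Examples

We now test the principle that more curvature attracts more labels. Both examples are derived from Theorem 1 and involve no simulation.

### A. Concentric Circles

Let $M$ consist of $n\ge2$ circles on the 2-sphere, at colatitudes $a_1<\dots<a_n$ with $\sin a_n=n^{-3/2}$. Let $p$ be uniform. The empty cap outside circle $i<n$ is stopped by the next circle, while the cap outside circle $n$ is stopped only by $-M$. By (2),

$$J_i=1+\cot a_i\tan\frac{a_{i+1}-a_i}2\quad(i<n),\qquad J_n=1+\cot^2a_n=n^3.$$

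**Result:** Let the gaps tend to zero, so that the circles become locally indistinguishable and $J_i\to1$ for $i<n$. The share of labels on the outermost circle, which is the least curved, tends to $n/(2n-1)>1/2$.

**Consequence:** Consider any rule whose limiting density is proportional to a fixed continuous positive function of $p$ and $\kappa$. BMSAL-NN is one such rule. As the gaps close, it treats all circles equally. By (9), its asymptotic cost then exceeds the optimum by a factor of at least

$$\frac{\frac1n\sum_iJ_i}{\big(\frac1n\sum_iJ_i^{1/3}\big)^3}>\frac{n^2}8 .$$

Thus no such rule is within a universal constant of optimal.

### B. A Far Origin and the Two Spirals

In [12], the origin is moved far from the data as a rough normalization. We shift along an added coordinate, so that exact normalization loses no information.

Let $Y\subset\mathbb R^{d-1}$ be a compact C² manifold with full affine span and continuous positive density $p$. For large $T$, map it to the sphere by $y\mapsto(y,T)/\sqrt{|y|^2+T^2}$. Let $\nu^T$ be the limiting label distribution of Theorem 1, pulled back to $Y$.

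Define $J_\infty(y)$ as the largest determinant of the Hessian of $(1-\ell)|_Y$ at $y$, over affine functions $\ell$ with $|\ell|\le1$ on $Y$ and $\ell(y)=1$.

**Theorem 4.** *Suppose $J_\infty>0$ on a set of positive measure, which is always the case if $Y$ has no boundary. Then*

$$\nu^T(Y\cap\partial\operatorname{conv}Y)\to1\qquad(T\to\infty).$$

*For a plane curve, $\nu^T$ converges in total variation to the distribution on $Y\cap\partial\operatorname{conv}Y$ with density proportional to $(p\kappa/w)^{1/3}$. Here $\kappa$ is the curvature and $w$ is the width of $Y$ in the normal direction.*

*Proof:* By the transformation rule in the proof of Lemma 2, the measure $(pq)^{m/(m+2)}dx$ does not depend on the metric used to compute it. We use the metric of $Y$, and write $J_T$ for the corresponding largest determinant.

Put $s_T(y)=\sqrt{1+|y|^2/T^2}$. Linear functionals on the sphere pull back to functions $\ell/s_T$ with $\ell$ affine. The admissible ones at $y$ satisfy $|\ell|\le s_T$ on $Y$ and $\ell(y)=s_T(y)$. Their forms are the Hessians of $(s_T-\ell)|_Y$, divided by $s_T(y)$. These $\ell$ are uniformly bounded and $s_T\to1$ in C². Hence $J_T$ is uniformly bounded and $\limsup J_T\le J_\infty$.

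Conversely, let $\ell$ be admissible for $J_\infty(y)$ and let $0<\lambda<1$. Add $\lambda(\ell-1)$ to the tangent affine function of $s_T$ at $y$. On $Y$, the result is at most $s_T$ by convexity, and at least $-s_T$ for large $T$. Letting $T\to\infty$ and then $\lambda\to1$ shows that $J_T\to J_\infty$.

At an interior point of $\operatorname{conv}Y$ only $\ell\equiv1$ is admissible, so $J_\infty=0$ there. Lemma 2 and dominated convergence prove the first assertion. For a plane curve and $y$ on the hull boundary, $1-\ell$ equals $t$ times the distance to the tangent line, with $0\le t\le2/w$. Thus $J_\infty=2\kappa/w$, which proves the second assertion.

Finally, suppose $Y$ has no boundary, and let $y_0$ maximize $|y|$ on $Y$. Since $\langle y_0,y_0-y\rangle\ge|y-y_0|^2/2$ on $Y$, the function $\langle y_0,\cdot\rangle$ has a unique, nondegenerate maximum at $y_0$. For $y$ near $y_0$, project the vector $y_0$ onto the normal space at $y$. The resulting linear function is C²-close to $\langle y_0,\cdot\rangle$ and is critical at $y$, so $y$ is its nondegenerate global maximum. After rescaling, it shows that $J_\infty(y)>0$. ■

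**Result:** Take the Two Spirals $\pm t(\cos t,\sin t)$ for $0<t_0\le t\le t_1$, where $t_1\ge t_0+2\pi$. As $T\to\infty$, the share of labels on the last half-turn of the two arms tends to one. The curvature $(t^2+2)/(t^2+1)^{3/2}$ is smallest there.

**Explanation:** A point with $t\le t_1-\pi$ lies strictly between the center and a point of the other arm, so it is interior to the hull. For $t$ near $t_1$, the tangent line is at distance $t^2/\sqrt{1+t^2}>t_1-\frac12$ from the center. Only the two end arcs with parameter above $t_1-\frac12$ could cross it. One is a convex arc tangent to the line, and the other lies on the opposite side of the center. The line therefore supports $Y$, so $J_\infty>0$ there and Theorem 4 applies.

This statement lets $k\to\infty$ first. It concerns where large optimal batches lie and does not dispute the accuracy reported in [12].

## V. Conclusion

We determined the asymptotic cost and label distribution of BMSAL-L1 on smooth data of arbitrary codimension. Curvature attracts labels only to the extent that there is empty space outside the bend. A nearby sheet of data, even one from another class, suppresses the effect.

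The density is explicit for curves and whenever each $\mathcal Q_x$ has a greatest element. Otherwise it is characterized exactly by (3), but we have evaluated it only up to the factor $c_m$. Solving (3) for general surfaces remains open.
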